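# An Asymptotically Sharp Iteration Bound for Time-Distributed Projected Gradient Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-distributed optimization (TDO) implements Model Predictive Control (MPC) with a fixed number of warmstarted solver iterations per sample. This paper studies TDO for input constrained linear-quadratic MPC with a Riccati terminal cost and an unshifted warmstart. Let $N$ be the horizon, $\kappa$ the condition number of the condensed Hessian, and $\chi$ the ratio of its largest eigenvalue to the smallest eigenvalue of the input weight. For every stabilizable plant, more than $\frac{\kappa}{4}\ln(25N\chi)$ projected gradient iterations with the standard step size give asymptotic stability, an explicit region of attraction estimate, and a closed-loop cost bound. In the worst case over problems of arbitrary dimension with given $(\kappa,N,\chi)$, this count is optimal as $\kappa\to\infty$, including the constant $1/4$. A local refinement improves the existing bounds by a factor of order $N$ for each plant with an eigenvalue outside the unit circle. Finally, for Schur stable plants and sufficiently long horizons, any number of iterations, including one, gives global exponential stability if the step size is small enough.

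## I. Introduction

Model Predictive Control (MPC) computes each input from a finite horizon Optimal Control Problem (OCP). When the OCP cannot be solved within one sample, the controller can store an approximate solution and improve it by $\ell$ solver iterations after each measurement. This is known as time-distributed optimization (TDO). The plant and the solver then form a feedback loop, and the basic question is how large $\ell$ must be for this loop to be stable.

General stability results for TDO are given in [2], [3]. For input constrained linear-quadratic MPC, Liao-McPherson, Skibik, Leung, Kolmanovsky and Nicotra [1] used Input-to-State Stability (ISS) gains to derive explicit iteration bounds for the projected gradient method (PGM) and its accelerated version (APGM). Leung et al. [4] added a computable region of attraction, and Karapetyan et al. [5] obtained decay rates and cost bounds. These are the works closest to ours. Their bounds depend on an estimate of the decay rate of the optimal loop, and can diverge while the Hessian stays fixed. They do not come with lower bounds.

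Iteration counts for a prescribed accuracy are certified in [6]. Stability with a single iteration is known for schemes that shift the warmstart [7], [8], and under sufficiently fast sampling [9], [10]. Those results concern different loops or regimes. Here the loop is that of [1], and the discrete-time plant is given.

We make four contributions.

1. We prove an iteration bound for the PGM and APGM that depends only on the three numbers $\kappa,N,\chi$. It holds under the assumptions of [1], allows active constraints, and yields a region of attraction and a cost bound (Theorem 1).
2. We give a local bound for the PGM whose required contraction factor is independent of the horizon, also for unstable plants (Theorem 2).
3. We show that the worst-case number of PGM iterations needed for stability, with the step size of [1], is $(1+o(1))\frac\kappa4\ln(N\chi)$ as $\kappa\to\infty$ (Theorem 3 and Corollary 2).
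4. For Schur stable plants and long horizons, we show that a smaller step size removes the iteration threshold and makes stability global (Theorem 4).

The main idea is to compare each optimal plan with the $N$ inputs that are later applied. This bounds the energy of the plans without using a decay rate.

Several ingredients are borrowed. The level set argument follows [12], and the cost estimate is of relaxed dynamic programming type [13]. The linear regime near the origin was used for another solver in [11]. The lower bound uses inverse optimality [14] and classical facts about the Hilbert matrix. Exponential weights along the horizon are standard in sensitivity analysis [15].

**Notation.** We write $\|x\|_W^2=x^*Wx$. Unweighted norms are Euclidean or spectral. The extreme eigenvalues of a symmetric matrix $X$ are $\lambda^\pm(X)$, and $\lambda_W^\pm(X)=\lambda^\pm(W^{-1/2}XW^{-1/2})$. Indices start at zero, $\mathbf e$ is the first unit vector, and $\mathbf 1$ is the vector of ones. The symbols $\le,\ge$ act entrywise, and $\succeq$ is the semidefinite order.

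## II. Problem Setting

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U\subseteq\mathbb R^m. \tag{1}$$
Let $\varphi(x,u)=\|x\|_Q^2+\|u\|_R^2$. Given $x$, the OCP minimizes
$$f(z,x)=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\varphi(\xi_i,\mu_i),\qquad \xi_0=x,\quad \xi_{i+1}=A\xi_i+B\mu_i, \tag{2}$$
over $z=(\mu_0,\dots,\mu_{N-1})\in\mathcal Z=\mathcal U^N$. Its minimizer is $S(x)$ and its value is $V(x)$. The following assumptions, which are those of [1], hold throughout.

**Assumption 1.** $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $P\succ0$ solves $P=Q+A^TPA-A^TPB(R+B^TPB)^{-1}B^TPA$.

**Assumption 2.** $\mathcal U$ is closed and convex, and $0\in\operatorname{int}\mathcal U$.

Let $\Xi z=\mu_0$, and let $\mathcal T^\ell(z,x)$ be the result of $\ell$ solver iterations started at $z$. The closed loop is
$$z_k=\mathcal T^\ell(z_{k-1},x_k),\qquad x_{k+1}=Ax_k+B\Xi z_k. \tag{3}$$
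Its state is $(x_k,z_{k-1})\in\mathbb R^n\times\mathcal Z$, and stability always refers to the origin.

Define
$$\Sigma=R+B^TPB,\qquad K=\Sigma^{-1}B^TPA,\qquad A_K=A-BK.$$
The matrix $A_K$ is Schur. For real or complex vectors, the Riccati equation gives
$$\varphi(\xi,\mu)+\|A\xi+B\mu\|_P^2=\|\xi\|_P^2+\|\mu+K\xi\|_\Sigma^2. \tag{4}$$
Summing along the horizon yields
$$f(z,x)=\|x\|_P^2+\sum_{i=0}^{N-1}\|\mu_i+K\xi_i\|_\Sigma^2. \tag{5}$$
Thus $V(x)\ge\|x\|_P^2$. Since the terminal cost is the unconstrained cost-to-go, $V(x)$ is also at most the optimal constrained infinite horizon cost.

## III. Optimization Strategy

Write $f(z,x)=z^THz+2z^TGx+x^TWx$, where $H\succeq I_N\otimes R$, and set
$$r=\lambda^-(R),\qquad \kappa=\frac{\lambda^+(H)}{\lambda^-(H)},\qquad \chi=\frac{\lambda^+(H)}{r},\qquad \chi_0=\frac{\lambda^+(\Sigma)}{r}.$$
We have $\kappa\le\chi$. We also have $\chi_0\le\chi$, because $\Sigma$ is the last diagonal block of $H$. Strong convexity gives
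$$r\|z-S(x)\|^2\le f(z,x)-V(x),\qquad z\in\mathcal Z. \tag{6}$$
Both solvers below return points of $\mathcal Z$ and satisfy
$$f(\mathcal T^\ell(z,x),x)-V(x)\le\lambda^+(H)\,\rho_\ell^2\,\|z-S(x)\|^2,\qquad z\in\mathcal Z,\ \ell\ge1, \tag{7}$$
for an explicit factor $\rho_\ell$.

### A. Projected Gradient Method

One PGM iteration is
$$\mathcal T(z,x)=\Pi_{\mathcal Z}[z-2\alpha(Hz+Gx)],$$
where $\Pi_{\mathcal Z}$ is the Euclidean projection. Unless stated otherwise, we use the standard step size $\alpha=1/(\lambda^+(H)+\lambda^-(H))$, as in [1]. Then $\|I-2\alpha H\|=\eta:=(\kappa-1)/(\kappa+1)$.

**Lemma 1.** *The PGM satisfies (7) with $\rho_\ell=\eta^\ell$.*

*Proof.* Put $e=z-S(x)$, $e^+=\mathcal T(z,x)-S(x)$, $y=(I-2\alpha H)e$ and $v=HS(x)+Gx$. Optimality of $S(x)$ and the projection inequality give
$$0\le2\alpha\langle v,e^+\rangle\le\langle y,e^+\rangle-\|e^+\|^2.$$
Hence $\|e^+\|\le\|y\|\le\eta\|e\|$. With $\lambda^\pm=\lambda^\pm(H)$,
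$$f(\mathcal T(z,x),x)-V(x)=\|e^+\|_H^2+2\langle v,e^+\rangle\le(\lambda^++\lambda^-)\|y\|\|e^+\|-\lambda^-\|e^+\|^2.$$
The right side increases with $\|e^+\|$ on $[0,\|y\|]$, so it is at most $\lambda^+\eta^2\|e\|^2$. Apply the distance bound to the first $\ell-1$ iterations and the cost bound to the last. ∎

### B. Accelerated Projected Gradient Method

The APGM is Nesterov's method for strongly convex problems, restarted at every sample [1, Algorithm 1]. We use only its standard convergence estimate [16], which is (7) with
$$\rho_\ell^2=(1-\kappa^{-1/2})^{\ell-1}.$$

## IV. Stability Analysis of the Coupled System

### A. Properties of the Value Function

Choose $c>0$ such that $-Kx\in\mathcal U$ whenever $\|x\|_P^2\le c$, and define
$$c_N=c\,\big(1+(N-1)\lambda_P^-(Q)\big).$$

**Lemma 2.** *If $z\in\mathcal Z$, $f(z,x)\le c_N$ and $u=\Xi z$, then $\varphi(x,u)+V(Ax+Bu)\le f(z,x)$.*

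*Proof.* If $\|\xi_j\|_P^2>c$ for all $1\le j\le N$, then $f(z,x)>c_N$. So $\|\xi_j\|_P^2\le c$ for some such $j$. Starting from $\xi_1$, apply $\mu_1,\dots,\mu_{j-1}$ and then the feedback $-K$. By (4), this plan is feasible and costs $\sum_{i=1}^{j-1}\varphi(\xi_i,\mu_i)+\|\xi_j\|_P^2$. Again by (4), the part of $f(z,x)$ incurred from stage $j$ onward is at least $\|\xi_j\|_P^2$. ∎

### B. Energy of the Solution Mapping

The next lemma replaces the ISS gain of the plant.

**Lemma 3.** *Let a trajectory of (1), with inputs in $\mathcal U$, satisfy*
$$\varphi(x_k,u_k)+V(x_{k+1})\le V(x_k)+\delta_k,\qquad k\ge0, \tag{8}$$
*where $\delta_k\ge0$ and $\sum_k\delta_k\le D^2$ for some $D\geq 0$. Then $\sum_k\varphi(x_k,u_k)\le V(x_0)+D^2$ and*
$$\Big(r\sum_{k\ge0}\|S(x_k)\|^2\Big)^{1/2}\le\sqrt N\,\Big(\sqrt{V(x_0)}+2D\Big).$$

*Proof.* The first claim follows by summing (8). Let $\hat z_k=(u_k,\dots,u_{k+N-1})\in\mathcal Z$. Using (6), $\|x\|_P^2\le V(x)$ and (8),
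$$r\|\hat z_k-S(x_k)\|^2\le\sum_{j=k}^{k+N-1}\varphi(x_j,u_j)+V(x_{k+N})-V(x_k)\le\sum_{j=k}^{k+N-1}\delta_j.$$
Each index $j$ lies in at most $N$ of these windows. Therefore
$$r\sum_k\|\hat z_k-S(x_k)\|^2\le ND^2,\qquad r\sum_k\|\hat z_k\|^2\le N\big(V(x_0)+D^2\big).$$
The triangle inequality completes the proof. ∎

### C. Stability of the Interconnection

**Theorem 1.** *Let the solver return points of $\mathcal Z$ and satisfy (7), and suppose that*
$$\gamma:=\rho_\ell\sqrt\chi\,(1+4\sqrt N)<1.$$
*Then (3) is asymptotically stable. Define*
$$D=\frac{\rho_\ell\sqrt\chi}{1-\gamma}\Big(\sqrt r\,\|z_{-1}\|+2\sqrt{NV(x_0)}\Big).$$
*Every $(x_0,z_{-1})\in\mathbb R^n\times\mathcal Z$ with $V(x_0)+D^2\le c_N$ lies in the region of attraction, and its trajectory satisfies*
$$\sum_{k\ge0}\varphi(x_k,u_k)\le V(x_0)+D^2.$$

*Proof.* Put $\delta_k=f(z_k,x_k)-V(x_k)$ and $s=\sqrt N(\sqrt{V(x_0)}+2D)$. We prove by induction on $T$ that $\sum_{k<T}\delta_k\le D^2$. The case $T=0$ is trivial.

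Assume the claim for $T$. Successively for $k=0,\dots,T-1$, we have
$$f(z_k,x_k)\le V(x_0)+\sum_{j\le k}\delta_j\le c_N,$$
so Lemma 2 gives (8) at time $k$. In particular, $V(x_T)\le c_N$.

Continue the trajectory from $x_T$ with the exact feedback $\Xi S$. By Lemma 2, this auxiliary trajectory satisfies (8) with zero error from time $T$ onward. Lemma 3 gives $r\sum_{k\le T}\|S(x_k)\|^2\le s^2$. Together with (6), this implies
$$\Big(r\sum_{k=0}^T\|z_{k-1}\|^2\Big)^{1/2}\le\sqrt r\,\|z_{-1}\|+D+s. \tag{9}$$
By (7), $\delta_k\le\rho_\ell^2\chi\, r\|z_{k-1}-S(x_k)\|^2$. Hence
$$\Big(\sum_{k\le T}\delta_k\Big)^{1/2}\le\rho_\ell\sqrt\chi\,\big(\sqrt r\,\|z_{-1}\|+D+2s\big)=(1-\gamma)D+\gamma D=D,$$
which completes the induction.

The cost bound now follows from (8). Combining it with (9) and $V(x)\le\|x\|_W^2$ gives
$$\sum_{k\ge0}\big(\|x_k\|^2+\|z_{k-1}\|^2\big)\le C\big(\|x_0\|^2+\|z_{-1}\|^2\big),$$
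where $C$ is independent of the initial state. The admissible initial states include a neighborhood of the origin, so both stability and convergence follow. ∎

**Corollary 1.** *The loop (3) is asymptotically stable if*
$$\ell>\frac\kappa4\ln(25N\chi)\quad\text{(PGM)},\qquad\qquad \ell>1+\sqrt\kappa\,\ln(25N\chi)\quad\text{(APGM)}.$$
*If $25$ is replaced by $100$ and $z_{-1}=0$, then every $x_0$ with $V(x_0)\le\frac45c_N$ is attracted to the origin, at a cost of at most $\frac54V(x_0)$.*

*Proof.* We have $\gamma^2\le25N\chi\rho_\ell^2$, $\eta\le e^{-2/\kappa}$ and $1-\kappa^{-1/2}\le e^{-1/\sqrt\kappa}$. For the second claim, $\gamma\le\frac12$, so
$$D\le\frac{\gamma}{2(1-\gamma)}\sqrt{V(x_0)}\le\tfrac12\sqrt{V(x_0)}.\qquad∎$$

### D. A Refinement Near the Origin

From here on the solver is the PGM. Near the origin no projection is active, and (3) is the linear system
$$z_k=Ez_{k-1}+(I-E)S_0x_k,\qquad x_{k+1}=Ax_k+B\Xi z_k, \tag{10}$$
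where $E=(I-2\alpha H)^\ell$ and $S_0=-H^{-1}G$. By (5), the blocks of $S_0$ are $-KA_K^i$, and $r\|S_0x\|^2\le\|x\|_P^2$.

Let $L$ be the block lower triangular Toeplitz matrix that maps $(\mu_i)_{i<N}$ to $(\mu_i+K\xi_i)_{i<N}$ when $\xi_0=0$. It is built from the impulse response of
$$\Delta(\zeta)=I+K(\zeta I-A)^{-1}B,$$
and (5) gives $H=L^T(I_N\otimes\Sigma)L$. Define also
$$F(\zeta)=\Delta(\zeta)^{-1}=I-K(\zeta I-A_K)^{-1}B,\qquad \Phi(\zeta)=S_0(\zeta I-A_K)^{-1}B.$$

**Lemma 4.** *The eigenvalues of (10) in $|\zeta|\ge1$ are the zeros there of*
$$\Psi(\zeta)=\det\big(I+(\zeta-1)\,\Xi E(\zeta I-E)^{-1}\Phi(\zeta)\big).$$
*Moreover, for $|\zeta|=1$ and $d\in\mathbb C^m$,*
$$\Phi(\zeta)d=\big(\zeta^iF(\zeta)d\big)_{i<N}-L^{-1}\big(\zeta^id\big)_{i<N}. \tag{11}$$

*Proof.* By a Schur complement, the characteristic polynomial of (10) is
$$\det(\zeta I-E)\det\big(\zeta I-A_K+(\zeta-1)B\Xi E(\zeta I-E)^{-1}S_0\big).$$
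This equals $\det(\zeta I-E)\det(\zeta I-A_K)\Psi(\zeta)$, and both $E$ and $A_K$ are Schur.

For (11), apply $\mu_i=-K\xi_i+\zeta^id$ from $\xi_0=(\zeta I-A_K)^{-1}Bd$. Then $\xi_i=\zeta^i\xi_0$ and $\mu_i=\zeta^iF(\zeta)d$. By superposition, the same input sequence equals $S_0\xi_0+L^{-1}(\zeta^id)_{i<N}$. ∎

**Theorem 2.** *Let $g_0=\max_{|\zeta|=1}\|(\zeta-1)\Phi(\zeta)\|$. The PGM loop is locally exponentially stable if $\eta^\ell(1+g_0)<1$. Furthermore,*
$$g_0\le2\sqrt{\chi_0}\,\min\Big\{2\sqrt N,\ \sqrt{\lambda_Q^+(P)}\Big\}. \tag{12}$$

*Proof.* For $|\zeta|\ge1$, the maximum principle gives $\|(\zeta-1)\Phi(\zeta)\|\le g_0$, and $\|E(\zeta I-E)^{-1}\|\le\eta^\ell/(1-\eta^\ell)$. So $\Psi$ has no zero there.

Now let $|\zeta|=1$ and $\xi_0=(\zeta I-A_K)^{-1}Bd$. Identity (4) gives
$$\|\xi_0\|_Q^2+\|F(\zeta)d\|_R^2=\|d\|_\Sigma^2.$$
Thus $\|F(\zeta)\|\le\sqrt{\chi_0}$. Also $\|L^{-1}\|\le\sqrt{\chi_0}$, because $H\succeq rI$. Then (11) yields $\|\Phi(\zeta)\|\le2\sqrt{N\chi_0}$. For the other bound,
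$$r\|\Phi(\zeta)d\|^2\le\|\xi_0\|_P^2\le\lambda_Q^+(P)\|d\|_\Sigma^2.$$
Since $|\zeta-1|\le2$, (12) follows. ∎

### E. Sharpness of the Iteration Bound

We now construct problems in which $\Psi$ registers almost the full factor $\sqrt{N\chi}$. Two auxiliary results are needed. Both are proved in the appendix.

**Lemma 5.** *Let $p,q$ be real polynomials in $w=-1/\zeta$ with $p(0)=q(0)=1$. Suppose that $p$ has no zero in $|w|\le1$, and that $R>0$ satisfies $|p|^2>R|q|^2$ on $|w|=1$. Then there is a single-input problem satisfying Assumption 1, with input weight $R$, for which $\Sigma=1$ and $\Delta=p/q$. If $q$ has no zero in $|w|\le1$, then $A$ is Schur.*

Let $\Gamma$ be the $2M\times2M$ matrix with $\Gamma_{ij}=1/(i+j+1)$ for $i+j<2M$ and $\Gamma_{ij}=0$ otherwise. Hilbert's inequality and the sharpness of its constant [17] give $\|\Gamma\|\le\pi$ and $\|\Gamma\|\to\pi$ as $M\to\infty$.

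**Lemma 6.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all sufficiently large $M$ and all even $k\ge C_\epsilon\ln M$,*
$$\mathbf e^T\Gamma^k\mathbf 1\ge12\,\|\Gamma\|^kM^{1/2-\epsilon}.$$

**Theorem 3.** *For every $\epsilon\in(0,\frac18]$ there is a $\kappa_0$ with the following property. Let $\chi\ge\kappa\ge\kappa_0$ and $N,\ell\ge1$ satisfy*
$$\eta^{-\ell}\le(N\chi)^{1/2-\epsilon}. \tag{13}$$
*Then there is a two-input problem with exactly these values of $\kappa,N,\chi$ whose PGM loop, with the standard step size, is unstable. For odd $\ell$, the plant can be chosen Schur.*

*Proof.* We increase $\kappa_0$ as needed, depending only on $\epsilon$. Put
$$\Lambda=\eta^{-\ell},\qquad a=(-1)^{\ell+1}\sqrt\chi/4,$$
so that $|a|\ge2$.

*Step 1: the problem.* Let $b$ be a real polynomial with $b(0)=b(1)=0$ and $|b|\le\frac23$ on $|w|\le1$. For small $\delta>0$, set
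$$\Delta=(1+b(w))\,\frac{1-(1-\delta)w}{1-(1-a\delta)w}.$$
On $|w|=1$, the modulus of the fraction is monotone in $\operatorname{Re}w$. It equals $1/|a|$ at $w=1$ and is close to $1$ at $w=-1$. Therefore $|\Delta|^2\ge16/(9\chi)$ on the circle. At $\zeta=-1$ we have $F(-1)=a$.

Conjugate all horizon matrices by $\operatorname{diag}((-1)^i)$. The first column of $L$ then consists of the first $N$ Taylor coefficients of $\Delta$ in $w$. As $\delta\to0$, these tend to the coefficients of $1+b$. For both choices of $b$ below, the limit of $L^TL$ has spectrum in $[\frac23,\frac32]$. Hence, for small $\delta$, the number $\lambda=\lambda^+(L^TL)$ satisfies $\lambda<\frac{16}9$ and $\lambda/\kappa<\lambda^-(L^TL)$.

Realize $\Delta$ by Lemma 5 with input weight $\lambda/\chi$. The plant is Schur if $a>0$. Add a second input with a zero column in $B$ and weight $\lambda/\kappa$, and take any $\mathcal U$ satisfying Assumption 2. Up to a permutation, $H=\operatorname{diag}(L^TL,(\lambda/\kappa)I)$, so the problem has the prescribed $\kappa$ and $\chi$.

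Only the first input contributes to $\Psi$. On its block, $E=(-Y)^\ell$ with $Y=(1+\eta)L^TL/\lambda-I$. By (11),
$$\Psi(-1)=1+2\,\mathbf e^TE(I+E)^{-1}\big(a\mathbf 1-L^{-1}\mathbf 1\big). \tag{14}$$
Since $\Psi(\zeta)\to1$ as $\zeta\to-\infty$, a negative value in (14) gives a real eigenvalue of (10) below $-1$. Expression (14) is continuous in $L$, so it suffices to show that it is negative in the limit $\delta\to0$. We work in this limit from now on.

*Step 2: the case $\Lambda\le|a|$.* Take $b=0$. Then $L=I$ and $E=(-\eta)^\ell I$. Expression (14) equals $1-2(|a|+1)/(\Lambda+1)$ for even $\ell$, and $1-2(|a|-1)/(\Lambda-1)$ for odd $\ell$. Both values are negative.

*Step 3: the construction for $\Lambda>|a|$.* Now (13) implies $\sqrt N>\chi^\epsilon/4$. Hence $N$, $\Lambda$ and
$$M=\big\lfloor\min\{N/4,\ \Lambda^3\}\big\rfloor$$
can all be assumed large. Let $s_0=1/\sqrt6$ and take the Fejér polynomial
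$$b(w)=\frac{s_0}{\|\Gamma\|}\sum_{j=1}^{2M}\frac{w^{N-j}-w^{N+j}}{j}.$$
We have $\|\Gamma\|\ge3$, and the partial sums of $\sum_j\sin(j\theta)/j$ are bounded by $2$ in modulus [18]. So $|b|\le4s_0/3<\frac23$ on the closed disc.

Group the first $2M$ coordinates with the last $2M$, and list the latter in reverse order. On these coordinates,
$$L=\begin{bmatrix}I&0\\\hat\Gamma&I\end{bmatrix},\qquad L^TL=\begin{bmatrix}I+\hat\Gamma^2&\hat\Gamma\\\hat\Gamma&I\end{bmatrix},\qquad \hat\Gamma=\frac{s_0}{\|\Gamma\|}\Gamma.$$
On the remaining coordinates $L$ is the identity, and they do not enter (14), so we discard them. The extreme eigenvalues of $L^TL$ are $\frac23$ and $\frac32$. Thus $Y$ is obtained by substituting $\hat\Gamma$ for $s$ in
$$Y(s)=\tfrac23(1+\eta)\begin{bmatrix}1+s^2&s\\s&1\end{bmatrix}-I.$$

For $\eta\ge\frac12$, the entries $y_{11}$, $y_{12}=y_{21}$ and $y_{22}$ of $Y(s)^\ell$ are polynomials with nonnegative coefficients. Conjugation by $\operatorname{diag}(1,-1)$ shows that $y_{11}$ is even. Commutation with $Y(s)$ gives $y_{11}-y_{22}=sy_{12}$. With $\nu=\mathbf e^TY^\ell\mathbf 1$, it follows that
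$$0\le\mathbf e^TY^\ell L^{-1}\mathbf 1=\mathbf e^T(y_{12}+y_{22})(\hat\Gamma)\mathbf 1\le\nu. \tag{15}$$

*Step 4: a lower bound on $\nu$.* Write $y_{11}(s)=\sum_kp_ks^k$. The eigenvalues of $Y(s_0)$ are $\eta$ and a number in $[-\frac13,0]$. The unit eigenvector for $\eta$ has squared first component $\frac35$. Hence
$$y_{11}(s_0)\ge\tfrac35\eta^\ell-\tfrac25\,3^{-\ell}\ge\tfrac13\eta^\ell.$$
At $s=s_0/2$, the matrix in brackets has spectrum in $[\frac45,\frac54]$, so $\|Y(s_0/2)\|\le\frac23$. Using $M\le\eta^{-3\ell}$, we obtain
$$\sum_{k<C_\epsilon\ln M}p_ks_0^k\le2^{C_\epsilon\ln M}y_{11}(s_0/2)\le\big(\tfrac23\eta^{-3C_\epsilon}\big)^\ell\le\tfrac16\eta^\ell.$$
The last inequality holds for large $\kappa_0$, because $\eta$ is then close to $1$ and $\eta^{-\ell}>2$ forces $\ell$ to be large.

The remaining terms of $y_{11}(s_0)$ sum to at least $\eta^\ell/6$. Lemma 6 applies to each of them and gives
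$$\nu\ge\mathbf e^Ty_{11}(\hat\Gamma)\mathbf 1\ge2M^{1/2-\epsilon}/\Lambda. \tag{16}$$

*Step 5: conclusion.* Insert $E(I+E)^{-1}=E-E^2(I+E)^{-1}$ into (14). We have $\|E\|\le1/\Lambda\le\frac12$ and $\|a\mathbf 1-L^{-1}\mathbf 1\|\le4|a|\sqrt M$. By (15), (16) and the sign of $a$,
$$\Psi(-1)\le1-2(|a|-1)\nu+\frac{16|a|\sqrt M}{\Lambda^2}\le1-\frac{|a|M^{1/2-\epsilon}}{\Lambda}\Big(2-\frac{16M^\epsilon}{\Lambda}\Big).$$
The last bracket is at least $1$, since $M^\epsilon\le\Lambda^{3/8}$ and $\Lambda$ is large. It remains to check that $|a|M^{1/2-\epsilon}>\Lambda$.

If $M=\lfloor\Lambda^3\rfloor$, this follows from $3(\frac12-\epsilon)\ge\frac98$. If $M=\lfloor N/4\rfloor$, then (13) gives
$$|a|M^{1/2-\epsilon}\ge\frac{\chi^\epsilon}{12}(N\chi)^{1/2-\epsilon}>\Lambda.$$
Hence $\Psi(-1)<0$. ∎

**Corollary 2.** *Let $\ell_{\rm wc}(\kappa,N,\chi)$ be the least $\ell$ for which the PGM loop with the standard step size is asymptotically stable for all problems, of any dimension, with these parameters. Then*
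$$\ell_{\rm wc}(\kappa,N,\chi)=(1+o(1))\,\frac\kappa4\ln(N\chi)\qquad\text{as }\kappa\to\infty,$$
*uniformly over $N\ge1$ and $\chi\ge\kappa$.*

*Proof.* Combine Corollary 1 and Theorem 3, using $\ln(1/\eta)=(1+o(1))\,2/\kappa$ and $N\chi\ge\kappa$. ∎

### F. Global Stability for Schur Plants

Theorem 3 uses the standard step size and plants that depend on the horizon. For a fixed Schur plant, the threshold can be avoided. The proof tracks the difference between each plan and the shift of its predecessor, instead of the distance to the optimum. The controller itself still performs no shift.

**Theorem 4.** *Let $A$ be Schur. There are constants $N_0$ and $t_0>0$, depending only on $(A,B,Q,R)$, with the following property. Let $N\ge N_0$, $\ell\ge1$ and $0<\alpha\le1/(\lambda^+(H)+\lambda^-(H))$, and put $t=\alpha r\ell$. If*
$$te^{-t}\le t_0,$$
*then the PGM loop (3) is globally exponentially stable on $\mathbb R^n\times\mathcal Z$. In particular, this holds for any $\ell\ge1$ when, in addition, $\alpha\le t_0/(r\ell)$.*

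*Proof.* Constants $C$ depend only on $(A,B,Q,R)$. Put $\theta=\alpha r\le\frac12$ and $q=(1-\theta)^\ell$. Choose $\tau\in(0,1)$ and a norm with $\|Ax\|_*\le\tau\|x\|_*$.

*Step 1: weighted contraction.* The blocks of $g(z,x)=Hz+Gx$ are
$$g_i=R\mu_i+B^Tp_{i+1},\qquad p_N=P\xi_N,\qquad p_i=Q\xi_i+A^Tp_{i+1}. \tag{17}$$
Hence $\|H_{ij}\|\le C\tau^{|i-j|}$ and $\|G_i\|\le C\tau^i$. For $\omega>1$ with $\omega^2\tau<1$, define
$$|z|_1^2=\sum_i\omega^{2i}\|\mu_i\|^2,\qquad |z|_2^2=\sum_i\omega^{4i}\|\mu_i\|^2.$$
Conjugating $H$ by either weight changes it, in spectral norm, by at most $C\sum_{j\in\mathbb Z}\tau^{|j|}|\omega^{2j}-1|$. Fix $\omega$ so that this is at most $r/2$. Since $\|I-2\alpha H\|\le1-2\theta$, both weighted norms of $I-2\alpha H$ are at most $1-\theta$.

The projection acts stage by stage. Thus $\mathcal T(\cdot,x)$ is a $(1-\theta)$-contraction in both norms, and
$$|\mathcal T(z,x)|_2\le(1-\theta)|z|_2+C\theta\|x\|_*.$$
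Let $z_k^j=\mathcal T^j(z_{k-1},x_k)$ and $m_k=\|x_k\|_*+|z_{k-1}|_2$. Then
$$|z_k^j|_2\le Cm_k,\qquad |z_k|_2\le q|z_{k-1}|_2+C(1-q)\|x_k\|_*. \tag{18}$$
As $z_{k-1}\in\mathcal Z$, the first inner increment has $|\cdot|_2$-norm at most $C\theta m_k$. Later increments contract by $1-\theta$, so
$$\|\Xi(z_k-z_k^j)\|\le C(1-\theta)^j(1-q)\,m_k,\qquad 0\le j\le\ell. \tag{19}$$

*Step 2: the iteration almost commutes with the shift.* Let $\sigma z=(\mu_1,\dots,\mu_{N-1},0)$. Then $\sigma\Pi_{\mathcal Z}=\Pi_{\mathcal Z}\sigma$, and (17) gives
$$\sigma g(z,x)=g(\sigma z,Ax+B\Xi z)-J\xi_N.$$
Here $J_i=B^T(A^T)^{N-2-i}(Q+A^TPA-P)$ for $i\le N-2$, and $J_{N-1}=B^TPA$. Since $\omega^2\tau<1$, we have $\|\xi_N\|\le C\omega^{-2N}(\|x\|_*+|z|_2)$. Therefore
$$|J\xi_N|_1\le C\omega^{-N}(\|x\|_*+|z|_2).$$

Apply the identity at $(z_k^j,x_k)$ to obtain
$$\sigma z_k^{j+1}=\Pi_{\mathcal Z}\Big[\sigma z_k^j-2\alpha\big(g(\sigma z_k^j,x_{k+1})+GB\Xi(z_k^j-z_k)-J\xi_N\big)\Big].$$
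Compare this with $z_{k+1}^{j+1}=\mathcal T(z_{k+1}^j,x_{k+1})$. By (18) and (19),
$$|z_{k+1}^{j+1}-\sigma z_k^{j+1}|_1\le(1-\theta)|z_{k+1}^j-\sigma z_k^j|_1+C\theta\big[(1-\theta)^j(1-q)+\omega^{-N}\big]m_k.$$
Let $d_k=z_k-\sigma z_{k-1}$. Iterating over $j$ and using $\theta\ell(1-\theta)^{\ell-1}\le2te^{-t}$ gives
$$|d_{k+1}|_1\le q|d_k|_1+C(1-q)\,\varepsilon\,m_k,\qquad \varepsilon=te^{-t}+\omega^{-N}. \tag{20}$$

*Step 3: closing the loop.* We also have $\|u_k\|\le|z_k|_1\le\omega^{-1}|z_{k-1}|_1+|d_k|_1$. Together with (18) and (20), this shows that $v_k=(|d_k|_1,\ |z_{k-1}|_1,\ \|x_k\|_*,\ |z_{k-1}|_2)$ satisfies $v_{k+1}\le\mathcal Mv_k$, where
$$\mathcal M=\begin{bmatrix}q&0&C(1-q)\varepsilon&C(1-q)\varepsilon\\1&\omega^{-1}&0&0\\C&C&\tau&0\\0&0&C(1-q)&q\end{bmatrix}.$$
Set
$$\bar v_1=1,\qquad \bar v_2=\frac{2}{1-\omega^{-1}},\qquad \bar v_3=\frac{2C(1+\bar v_2)}{1-\tau},\qquad \bar v_4=2C\bar v_3.$$
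Then $\mathcal M\bar v<\bar v$ whenever $C\varepsilon(\bar v_3+\bar v_4)<1$, which holds for suitable $N_0$ and $t_0$. The nonnegative matrix $\mathcal M$ is then Schur. Finally, for fixed $N$, $\|v_0\|$ is at most a constant multiple of $\|(x_0,z_{-1})\|$. ∎

## V. Discussion

### A. Comparison with the ISS bounds

The PGM condition in [1] is $\eta^\ell(1+g^*)<1$, where
$$g^*=\frac{2\,\|H^{-1/2}\|\,\|H^{-1/2}GP^{-1/2}\|\,\|W^{1/2}B\|}{1-\beta},\qquad \beta^2=1-\lambda_W^-(Q).$$
The arXiv version prints an additional factor $\beta$. Summing its recursion for $\sqrt V$ gives the gain $1/(1-\beta)$ used here.

Theorem 2 is never more demanding than this condition. Indeed, $W\succeq P$, and (4) gives $\|A_Kx\|_P\le\beta\|x\|_P$, so
$$g_0\le2\sum_{k\ge0}\|S_0A_K^kB\|\le g^*.$$

The gap can be arbitrarily large. Take any problem with $g^*>0$ and $\kappa>1$, and append a decoupled, unactuated stable state whose pole tends to $1$. Then $g^*\to\infty$, while $\kappa,N,\chi$ do not change. The bound of [4], as stated in [5, Theorem 2], also contains the factor $1/(1-\beta)$.

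### B. Long horizons for unstable plants

Fix a plant with an eigenvalue outside the unit circle. Since $W\succeq(A^N)^TPA^N$, the factor $1/(1-\beta)$ grows exponentially with $N$. The other factors in $g^*$ stay bounded away from zero, because $G^TH^{-1}G=W-P$ and $\lambda^-(H)\le\lambda^+(\Sigma)$.

The condition of [4] requires at least $\eta^\ell(1+\|H^{-1/2}\|\|H^{-1/2}GB\|)<1$. Here $\|H^{-1/2}GB\|^2=\|B^T(W-P)B\|$ also grows exponentially, by stabilizability.

In contrast, (12) bounds $g_0$ independently of $N$. For local stability, Theorem 2 therefore saves a factor of order $N$ over both iteration bounds.

### C. Tuning the cost and the step size

Multiplying $R$ by $s\ge1$ has the same effect on $\chi$ as dividing $Q$ by $s$, and this cannot increase $\chi$. Since $\kappa\le\chi$, the counts in Corollary 1 stay bounded as $s\to\infty$, for every plant and fixed horizon. The unbounded growth of the ISS gain with $R$, noted in [1] for unstable plants, therefore does not imply an unbounded need for iterations.

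Theorem 4 adds step size reduction to the stabilizing mechanisms studied in [1]. The ISS gain of the optimizer diverges as its progress per sample tends to zero, whereas the term $te^{-t}$ in (20) vanishes. If $\mathcal U$ is bounded, no controller achieves global exponential stability unless $A$ is Schur, so that hypothesis cannot be removed.

### D. Limitations

Corollary 1 is a worst-case bound and can exceed the ISS bound on particular problems. The comparison that holds for every problem is that of Theorem 2, which is local. Sharpness is proved only for the PGM with the standard step size, and uses plants whose dimension may grow with $N$. The constants in Theorem 4 have not been evaluated, and a small step size can make convergence slow.

## VI. Conclusion

For input constrained linear MPC with an unshifted warmstart and the standard PGM step size, the worst-case number of iterations needed for stability is asymptotic to $\frac\kappa4\ln(N\chi)$ as $\kappa\to\infty$. The upper bound allows active constraints and comes with region of attraction and cost estimates. For Schur plants and long horizons, one sufficiently small step per sample gives global exponential stability. We leave open the sharp constant for the APGM and the worst case for a fixed state dimension.

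## Appendix

### A. Proof of Lemma 5

Choose $n$ larger than the degrees of $p$ and $q$. The polynomials $\hat p(\zeta)=\zeta^np(-1/\zeta)$ and $\hat q(\zeta)=\zeta^nq(-1/\zeta)$ are monic of degree $n$, and $\hat p$ is Schur. Let $(A,B)$ be in controllable canonical form with characteristic polynomial $\hat q$. Then $v=(1,\zeta,\dots,\zeta^{n-1})$ satisfies $\zeta v=Av+B\hat q(\zeta)$.

On the unit circle, $|\hat p|^2-R|\hat q|^2$ is a positive cosine polynomial of degree less than $n$. By the Fejér–Riesz theorem, it equals $n\varepsilon+|h^Tv|^2$ for some $\varepsilon>0$ and $h\in\mathbb R^n$. Set $Q=\varepsilon I+hh^T\succ0$, and let $P$ be the Riccati solution.

Apply (4) with $\xi=v$ and $\mu=\hat q(\zeta)$. On the circle this gives
$$|\hat p|^2=\Sigma\,|\hat q+Kv|^2=\Sigma\,|\det(\zeta I-A_K)|^2.$$
The quotient $\det(\zeta I-A_K)/\hat p(\zeta)$ is analytic and zero-free on $|\zeta|\ge1$. It equals $1$ at infinity and has constant modulus on the circle, so it is identically $1$. Hence $\Sigma=1$ and $\Delta=\hat p/\hat q$. The last claim holds because the eigenvalues of $A$ are the zeros of $\hat q$. ∎

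### B. Proof of Lemma 6

Define $\phi_i=(i+1)^{-1/2}$ for $i<M$ and $\phi_i=0$ for $M\le i<2M$.

*Step 1: comparison with a random walk.* Let $U=\ln(M+1)$, and let $i(u)=\lfloor e^u\rfloor-1$ for $u\in[0,U)$. The function
$$h(s)=\frac{1}{2\pi\cosh(s/2)}$$
is a symmetric probability density with finite variance. Since $i(u)+i(u')+1\le e^u+e^{u'}$, every vector $y\ge0$ satisfies
$$(\Gamma y)_{i(u)}\ge\int_0^U\frac{e^{u'}y_{i(u')}}{e^u+e^{u'}}\,du'=\pi\int_0^Uh(u'-u)\,e^{(u'-u)/2}\,y_{i(u')}\,du'.$$
Let $h_k(u,u')$ be the $k$-step transition density of the walk with step density $h$, killed on leaving $[0,U)$. Iterate the inequality with $y$ the $j$th unit vector, $j<M$, and take $u=\ln(i+1)$. Since $2(\sqrt{j+2}-\sqrt{j+1})\ge\phi_j/2$, we obtain
$$\Gamma^k\ge\tfrac12\,\pi^k\Big(\inf_{u,u'}h_k(u,u')\Big)\phi\phi^T. \tag{21}$$

*Step 2: a bound on the density.* There is a $p_0>0$ such that the following holds for every large integer $T$ and every $|s|\le2T$. With probability at least $p_0$, the free walk stays for $T^2$ steps at distance less than $T/2$ from the linear path with total displacement $s$.

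To see this, recall that the rescaled walk converges weakly to Brownian motion in the uniform norm (Donsker's theorem [19]). Every open tube around a linear path from the origin has positive Wiener measure. It suffices to use tubes of radius $T/4$ for the finitely many displacements in $\frac T4\mathbb Z\cap[-2T,2T]$.

Fix $T$ so large that also $p_0^{1/T}\ge e^{-\epsilon/4}$. Let $U>2T$ and $J=\lceil U/T\rceil$. Given $u,u'$, let $a_0,a_J$ be their nearest points in $[T,U-T]$, and space $a_1,\dots,a_{J-1}$ evenly between them.

The first step from $u$ lands within $T/2$ of $a_0$ with probability at least $Th(2T)$. From within $T/2$ of $a_{j-1}$, a block of $T^2$ steps ends within $T/2$ of $a_j$ without being killed, with probability at least $p_0$. A final step has density at least $h(2T)$ at $u'$. Thus, with $k_1=JT^2+2$,
$$h_{k_1}(u,u')\ge T\,h(2T)^2p_0^J\ge2M^{-\epsilon/3}$$
for all large $M$. Moreover, $2k_1\le C_\epsilon\ln M$ for a suitable $C_\epsilon$. By (21) and $\|\Gamma\|\le\pi$,
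$$\Gamma^{k_1}\ge\|\Gamma\|^{k_1}M^{-\epsilon/3}\phi\phi^T. \tag{22}$$

*Step 3: higher powers.* Let $v\ge0$ be a unit vector with $\Gamma v=\|\Gamma\|v$. Row $i$ of $\Gamma$ has norm at most $\sqrt{2/(i+1)}$, and $\|\Gamma\|\ge1$. So $v_i\le\sqrt2\,\phi_i$ for $i<M$.

Let $v'$ be $v$ with its last $M$ entries set to zero. The lower right $M\times M$ block of $\Gamma$ vanishes, so
$$\|\Gamma\|=v^T\Gamma v\le2v'^T\Gamma v=2\|\Gamma\|\|v'\|^2.$$
Hence $\phi^Tv\ge\|v'\|^2/\sqrt2\ge1/\sqrt8$.

For even $k\ge2k_1$, the matrix $\Gamma^{k-2k_1}$ is positive semidefinite, and therefore $\phi^T\Gamma^{k-2k_1}\phi\ge\frac18\|\Gamma\|^{k-2k_1}$. Apply (22) to the outer factors of $\Gamma^k=\Gamma^{k_1}\Gamma^{k-2k_1}\Gamma^{k_1}$. Using $\phi_0=1$ and $\phi^T\mathbf 1\ge\sqrt M$, we get
$$\mathbf e^T\Gamma^k\mathbf 1\ge\tfrac18\|\Gamma\|^kM^{1/2-2\epsilon/3}\ge12\,\|\Gamma\|^kM^{1/2-\epsilon}$$
for all sufficiently large $M$. ∎
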